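\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\Cn}{\mathcal{C}}
\newcommand{\est}{\widehat\theta_n}
\DeclareMathOperator{\pn}{path}
\DeclareMathOperator{\dist}{dist}

\title{Adversarial Estimators with Weight Decay:\\ Efficient Plug-in Inference for Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

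\begin{document}
\maketitle

\begin{abstract}
We prove that deep ReLU networks with ordinary weight decay yield $\sqrt n$-normal, semiparametrically efficient plug-in estimates when they are fitted against an adversary. All layers are optimized and the networks may be arbitrarily overparametrized. No debiasing step, sample split or Nash equilibrium is required, and level sets of the optimally weighted training objective give asymptotically exact confidence intervals. The results cover regression, conditional moment models with any degree of ill-posedness, and $f$-GANs. They answer a question of Metzger (2022) for correctly specified adversarial estimators. The reason is that a strongly penalized adversary caps the reward for fitting noise. The weight decay can then be so small that its non-convexity has no first-order effect. Least squares has no such regime: once depth or dimension is large enough, every choice of weight decay either spoils its in-sample accuracy or leaves a plug-in bias far above $n^{-1/2}$.
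\end{abstract}

\section{Introduction}

Many parameters are defined by the property that an adversary cannot find a restriction which they violate. They solve $\min_\theta\sup_\lambda \E l(\theta,\lambda,Y)$, and the best response to the solution $\theta_*$ is $\lambda=0$. Metzger \cite{M} calls the sample analogues \emph{A-estimators}. We study the version in which both players are fully connected ReLU networks $\phi_\omega$:
\begin{equation}\label{eq:intro}
\min_{\omega}\ \sup_{\omega'}\ \Big\{\E_n l(\phi_\omega,\phi_{\omega'},Y)+\frac Kn\|\omega\|^2-\frac1{2K}\pn(\omega')^2\Big\}.
\end{equation}
Here $\E_n$ averages $n$ iid observations and $K=K_n$ is a tuning parameter. The learner pays ordinary weight decay: $\|\omega\|^2$ is the sum of its squared weights. The adversary pays for its path norm, which for one hidden layer is equivalent to the penalty $\|\omega'\|^4/(8K)$.

Our results are easiest to state for regression. Let $(x,y)$ be bounded, $\theta_*=\E[y|x]$ and $l=(\theta(x)-y)\lambda(x)-\lambda(x)^2/2$. Let both networks have depth $L$ and be sufficiently wide. Suppose that $\theta_*$ and $v$ are uniform limits of depth-$L$ networks with bounded $\|\omega\|$. Then for every sequence $1\ll K\ll n^{1/L}$, in every dimension, the solution $\est$ of \eqref{eq:intro} satisfies $\|\est-\theta_*\|_2=\op(n^{-1/4})$ and
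\begin{equation}\label{eq:headline}
\E[(\est-\theta_*)(x)v(x)]=\E_n[(y-\theta_*(x))v(x)]+\op(n^{-1/2}).
\end{equation}
The estimator does not depend on $v$, so one fitted network is efficient for all of these functionals.

The obstacle to such a result is non-convexity. The classical normality proof \cite{Shen} compares $\est$ with $\est+v/\sqrt n$, and needs this move to cost $o(1/n)$. A network of limited size may be unable to make the move at all \cite{SJSL,YCY}. A wide network can make it by adding a subnetwork, but this raises $\|\omega\|^2$ by order $n^{-1/L}$, where a norm would rise by $n^{-1/2}$. The argument therefore calls for a weight decay coefficient of order $o(n^{-1+1/L})$. A deep least squares network with so little weight decay will fit the noise, because the reward for doing so is of order one.

An adversary changes this reward. Its optimal payoff is never negative, and at $\theta_*$ it is $\op(K/n)$. However flexible the learner is, it can improve on the truth by at most $\op(K/n)$. Weight decay of size $K/n$ thus keeps the weights bounded, and the move costs $o(1/n)$ as soon as $K\ll n^{1/L}$. The remaining task is to show that so weak an adversary still enforces the efficient estimating equations.

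The closest earlier result is Theorem 3.4 of \cite{M}. It obtains normality by confining both networks to within sup-distance $n^{-1-\epsilon}$ of known convex smoothness classes, and it presumes a Nash equilibrium of the empirical game. Its author regards this regularization as impractical and asks whether an L2 penalty on the weights could replace it. Other plug-in results use shallow networks \cite{CW}, frozen random features \cite{BGG}, networks that track a fixed tangent kernel \cite{YCY}, convex programs \cite{GM}, or sieves of limited size under high-level conditions \cite{CLW}. Inference with unrestricted deep learners is otherwise based on a separate debiasing step for each functional \cite{FLM,BKM,Gu}. We make three contributions.
\begin{enumerate}
\item We prove normality and a Wilks-type theorem for minimax estimators whose learner has a non-convex penalty. Along the relevant direction, the penalty only has to be continuous.
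\item We verify the conditions for weight-decayed ReLU networks of any depth, in conditional moment models and in $f$-GANs. We know of no earlier efficiency theorem for plug-in functionals of such networks.
\item We show that the regression result is false for least squares with the same learner, whatever its weight decay.
\end{enumerate}

Several ingredients are borrowed. Objectives with a norm penalty on each player are due to \cite{DLMS}, who tune them for estimation rates. Regularized efficient weighting appears in \cite{CF,BK} for finite-dimensional $\theta$. Compactifying penalties in minimum distance estimation are developed in \cite{CP09,CP15}, and convergence of the penalty is a standard device in Tikhonov regularization \cite{EKN}. Moving both players at once is taken from \cite{M}, and our expansion parallels that of the profile likelihood \cite{MV}.

Section \ref{sec:ex} introduces the examples, Section \ref{sec:th} gives the general theory and Section \ref{sec:app} applies it. The appendices contain definitions, facts about networks and the proofs.

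\section{Examples}\label{sec:ex}

All our losses have the form
\begin{equation}\label{eq:loss}
l(\theta,\lambda,Y)=m_\theta[\lambda]-\psi\big(q_\theta\,\lambda(z)\big).
\end{equation}
Here $z$ is a subvector of $Y$, the real numbers $m_\theta[\lambda]$ and $q_\theta$ depend on $Y$, and $m_\theta[\lambda]$ is linear in $\lambda$. The function $\psi:\mathbb R\to[0,\infty]$ is convex, with $\psi(s)=s^2/2+O(|s|^3)$ near zero.

\subsection{Conditional Moment Restrictions}\label{ex:cmr}

Let $Y$ be a bounded random vector. Let $\theta=(\beta,\alpha)$ consist of a Euclidean vector and a real function on a compact set $\mathcal X$. Define an index and a residual by
\[
H\theta=a_0'\beta+\sum_{j=1}^k a_j\alpha(x_j),\qquad \rho_\theta=r(Y,H\theta).
\]
The $a_j$ and the $x_j\in\mathcal X$ are parts of $Y$. The function $r$ is twice continuously differentiable, and $r'$ denotes its derivative in the last argument. The model is
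\begin{equation}\label{eq:cmr}
\E[\rho_\theta|z]=0\iff\theta=\theta_*.
\end{equation}
It includes regression, logistic regression, partially linear and nonparametric instrumental variables, and the Bellman equation of policy evaluation. We take $m_\theta[\lambda]=\rho_\theta\lambda(z)$ and $\psi(s)=s^2/2$. The choice $q_\theta=1$ gives the objective of \cite{DLMS} up to scale, and $q_\theta=\rho_\theta$ gives continuous updating.

\subsection{Minimum $f$-Divergence}\label{ex:gan}

Let $U$ be uniform on $\mathcal X=[0,1]^k$. A generator $\theta:\mathcal X\to\mathbb R^D$ induces the law $\PP_\theta$ of $\theta(U)$. The $f$-GAN loss \cite{NCT} is $l=\E\lambda(\theta(U))-f_*(\lambda(Y))$, where $f_*$ is the convex conjugate of $f$. We assume the normalization $f_*(s)=s+s^2/2+O(|s|^3)$, which is available for the Jensen--Shannon, Kullback--Leibler, Hellinger and $\chi^2$ divergences. This is \eqref{eq:loss} with $z=Y$, $q_\theta=1$, $\psi(s)=f_*(s)-s$ and $m_\theta[\lambda]=\E\lambda(\theta(U))-\lambda(Y)$. The laws $\PP_\theta$ need not have densities.

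\section{General Theory}\label{sec:th}

\paragraph{Roadmap.} Subsections \ref{sub:rate} and \ref{sub:normal} treat rates and normality for abstract penalties. Subsection \ref{sub:nn} turns to networks.

\paragraph{Notation.} We write $\G=\sqrt n(\E_n-\E)$, $\mathbb V$ for the variance, and $\|\cdot\|_2,\|\cdot\|_{2,n}$ for the population and sample $L^2$ norms. The operator $\E$ holds estimated parameters fixed, and $\|\cdot\|$ is the Euclidean norm. The relation $a\prec b$ means $a\le Cb$, where $C$ is independent of $n$, of the data and of the parameters over which the statement ranges. Probabilities are outer probabilities where necessary, and ``wpa1'' means with probability approaching one.

The learner's parameter lies in a linear space $\Theta$ with a norm $\|\cdot\|_\infty$ and a penalty $J:\Theta\to[0,\infty)$. The adversary's lies in a linear space $\Lambda$ with a norm $\|\cdot\|_\Lambda$. Put $\Theta(R)=\{J\le R\}$, $\Lambda(1)=\{\|\lambda\|_\Lambda\le1\}$ and
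\[
M_\theta[\lambda]=\E m_\theta[\lambda],\qquad
\|\lambda\|_K^2=\|\lambda\|_2^2+\frac{\|\lambda\|_\Lambda^2}K,\qquad
d_K(\theta)=\sup_{\lambda\ne0}\frac{|M_\theta[\lambda]|}{\|\lambda\|_K}.
\]
Given sieves $\Theta_n\subset\Theta$ and $\Lambda_n\subset\Lambda$ with penalties $J_n$ and $I_n$, the criterion is
\[
\Ln(\theta)=\sup_{\lambda\in\Lambda_n}\Big\{\E_nl(\theta,\lambda,Y)-\frac{I_n(\lambda)^2}{2K}\Big\}+\frac KnJ_n(\theta).
\]
The estimator is any $\est\in\Theta_n$ with $\Ln(\est)\le\inf_{\Theta_n}\Ln+\op(1/n)$. Nash equilibria of this accuracy qualify \cite[Lemma 3.1]{M}. We do not assume that they exist, which in GANs can fail \cite{FO}.

\subsection{Convergence Rate}\label{sub:rate}

\begin{theorem}[Convergence Rate of Penalized A-Estimators]\label{thm:rate}
Assume the following for every $R<\infty$, with constants that may depend on $R$.
\begin{itemize}[leftmargin=*]
\item C0 (Tuning): $K\to\infty$ and $K=o(n^{1/2})$. Unless $\psi(s)=s^2/2$, also $K=o(n^{1/6})$.
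\item C1 (Penalty): $J(\theta+u)\le J(\theta)+J(u)$, the set $\Theta(R)$ is compact, and $\|u\|_\infty\prec J(u)$ on $\Theta(1)$.
\item C2 (Complexity): The classes $\{m_\theta[\lambda]\}$, $\{q_\theta\}$ and $\{\lambda(z)\}$ indexed by $\Theta(R)\times\Lambda(1)$ are uniformly bounded and Donsker. On this index set,
\[|m_\theta[\lambda]-m_{\theta'}[\lambda]|+|q_\theta-q_{\theta'}|\prec\|\theta-\theta'\|_\infty.\]
\item C3 (Specification): The set $\Theta_0=\{\theta:M_\theta=0\}$ is nonempty, and its elements share the same $m_\theta=m_*$ and $q_\theta=q_*$. Further, $\mathbb V(m_*[\lambda])\prec\|\lambda\|_2^2$ and $1\prec\E[q_*^2|z]$.
\item C4 (Sieves): $J_n\ge J$, $\Lambda_n$ is a cone containing $0$, and $I_n\ge\|\cdot\|_\Lambda$ is positively homogeneous. There are maps $\pi_n$ into the sieves such that, for $\theta\in\Theta(R)$ and $\lambda\in\Lambda(1)$, we have $J_n(\pi_n\theta)\le J(\theta)+1/n$, $I_n(\pi_n\lambda)\le1$ and
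\[\|\theta-\pi_n\theta\|_\infty+|m_\theta[\lambda-\pi_n\lambda]|+|(\lambda-\pi_n\lambda)(z)|\prec1/n.\]
\end{itemize}
Let $J_*=\min_{\Theta_0}J$, attained at $\theta_*$. Then
\[
J(\est)=J_*+\op(1),\qquad\dist(\est,\Theta_0)=\op(1),\qquad d_K(\est)=\op\big(\sqrt{K/n}\big).
\]
\end{theorem}

\begin{remark}[Discussion of Assumptions]
The penalty $J$ need not be convex, and no entropy exponent enters the tuning. We do not ask $\Lambda$ to contain the best responses to parameters outside $\Theta_0$. For instrumental variables, this means that $\E[\rho_\theta|z]$ need not be smooth.
\end{remark}

\subsection{Asymptotic Normality}\label{sub:normal}

Let $F:\Theta\to\mathbb R$ be the functional of interest, and put $\langle\lambda,\lambda'\rangle=\E[q_*^2\lambda(z)\lambda'(z)]$. For $c>0$, let $\mathrm{CI}_n(c)$ be the smallest closed interval containing
\[
\big\{F(\theta):\ \theta\in\Theta_n,\ 2n\big(\Ln(\theta)-\Ln(\est)\big)\le c^2\big\}.
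\]

\begin{theorem}[Normality of Penalized A-Estimators]\label{thm:normal}
Assume C0--C4 and let $w\in\Lambda$ have $\|w\|_2>0$. For every sequence $\epsilon_n\downarrow0$, assume that the following hold uniformly over $\lambda\in\Lambda$ and over $\theta$ in
\[\widehat\Theta_n=\big\{\theta\in\Theta(J_*+1):d_K(\theta)\le\epsilon_n\sqrt{K/n}\big\}.\]
\begin{itemize}[leftmargin=*]
\item N1 (Smooth functional): $F(\theta)-F(\theta_*)=M_\theta[w]+o(n^{-1/2})$.
\item N2 (Weighting): $\|q_\theta-q_*\|_2\prec K^{-1/2}$.
\item N3 (Local move): For each $h\in\mathbb R$ there is $u=u_n(\theta,h)\in\Theta$ with $J(u)=o(1/K)$ and
\begin{equation}\label{eq:move}
\sqrt n\,\E_n(m_{\theta+u}-m_\theta)[\lambda]=h\langle w,\lambda\rangle+\Op(K^{-1/2})\|\lambda\|_K.
\end{equation}
\end{itemize}
Then, with $V=\mathbb V(m_*[w])$:
\begin{itemize}
\item[i)] $\sqrt n\big(F(\est)-F(\theta_*)\big)=-\G m_*[w]+\op(1)\overset d\longrightarrow\mathcal N(0,V)$.
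\item[ii)] The endpoints of $\mathrm{CI}_n(c)$ are $F(\est)\pm c\sqrt{\langle w,w\rangle/n}+\op(n^{-1/2})$. If $V=\langle w,w\rangle$, its coverage probability tends to $\PP(\chi^2_1\le c^2)$.
\end{itemize}
\end{theorem}

\begin{remark}[Discussion of Assumptions]
Condition N3 takes the place of the approximation condition in \cite{Shen,M} that is normally verified by convexity. For a fixed direction $v$, the move is $u=hv/\sqrt n$. Since $K$ may diverge arbitrarily slowly, the requirement $J(u)=o(1/K)$ can be met whenever $J(tv)\to0$ as $t\to0$.
\end{remark}

\subsection{Semiparametric Normality with Neural Networks}\label{sub:nn}

Fix depths $L,L'\ge2$ for the learner and the adversary (Definition \ref{def:nn}). Let $J(\alpha)$ be the least limiting value of $\|\omega\|^2$ along networks that converge to $\alpha$, and let $\Theta=\{J<\infty\}$. Let $\Lambda(1)$ be the closure of the networks with path norm at most one (Definition \ref{def:spaces}). The sieves consist of all networks with given hidden widths, which are arbitrary subject to
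\[
\text{learner widths}\ge n^3,\qquad\text{adversary widths}\ge n^{3(L'-1)}.
\]
The penalties $J_n$ and $I_n$ are the infima of $\|\omega\|^2$ and $\pn(\omega)$ over the representations with these widths. Minimizing $\Ln$ is then exactly problem \eqref{eq:intro}. If $\theta$ has a Euclidean part $\beta$, we add $\|\beta\|$ to $J$, to $J_n$ and to the supremum norm. These choices remain in force in Section \ref{sec:app}.

\begin{theorem}[Normality with Weight Decay]\label{thm:nn}
With these spaces and sieves, assume C0, C2, C3, N1, N2 and the following.
\begin{itemize}[leftmargin=*]
\item A1: The vector $z$ is bounded. For each $R$ there is a bounded set $\mathcal Z$ with $|m_\theta[\lambda]|\prec\sup_{\mathcal Z}|\lambda|$ on $\Theta(R)\times\Lambda$.
\item A2: Expansion \eqref{eq:move} holds for $u=hv/\sqrt n$, where $v=v_n(\theta)\in\Theta$ satisfies $KJ(v)=o(n^{1/L})$ uniformly on $\widehat\Theta_n$.
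\end{itemize}
Then the conclusions of Theorems \ref{thm:rate} and \ref{thm:normal} hold.
\end{theorem}
\begin{proof}
Lemma \ref{lem:basic} gives C1, and Lemma \ref{lem:width} with A1 gives C4. For large $n$, Lemma \ref{lem:basic}(a) gives $J(hv/\sqrt n)\le|h|^{2/L}n^{-1/L}J(v)=o(1/K)$. Hence N3 holds.
\end{proof}

\begin{remark}[Function Classes]
The space $\Theta$ contains both target classes of \cite{M} if their smoothness $p$ and intrinsic dimension $d^*$ satisfy $p>d^*/2+2$ and $L$ is large enough (Lemma \ref{lem:classes}). These are H\"older functions on a set of Minkowski dimension $d^*$, and hierarchical interaction models of order $d^*$. The normality theorem of \cite{M} requires $p>4d^*$, which is stronger for every $d^*\ge1$. Our estimator uses neither $p$ nor $d^*$.
\end{remark}

\section{Application to Examples}\label{sec:app}

\subsection{Conditional Moment Restrictions}

Assume that \eqref{eq:cmr} holds on $\Theta$, with $\theta_*\in\Theta$, and let $q_\theta=1$ or $q_\theta=\rho_\theta$. In the second case, and in statements about efficiency, assume that $\Sigma(z)=\E[\rho_{\theta_*}^2|z]$ is bounded away from zero. Define
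\[
Tv=\E[r'(Y,H\theta_*)Hv\,|\,z]\big/\E[q_*^2|z].
\]
For a functional with derivative $\dot F$ at $\theta_*$, the semiparametric efficiency bound \cite{AC,ST} is
\[
V_*=\sup_{v\in\Theta}\ \dot F[v]^2\Big/\E\big[\E[r'(Y,H\theta_*)Hv|z]^2/\Sigma(z)\big].
\]
We begin with linear models, which may be overidentified and arbitrarily ill-posed.

\begin{proposition}\label{prop:iv}
Let $r$ be affine in its last argument. Let $F(\theta)=\langle T\theta,w\rangle$, where $w\in\Lambda$ lies in the $L^2$ closure of $T\Theta$ and $\|w\|_2>0$.
\begin{itemize}
\item[i)] There is a sequence $\bar K_n\to\infty$ such that the conclusions of Theorem \ref{thm:normal} hold whenever $K\to\infty$ and $K\le\bar K_n$.
\item[ii)] If $q_\theta=1$ and $w\in T\Theta$, they hold whenever $K\to\infty$ and $K=o(n^{1/L})$.
\item[iii)] If $q_\theta=\rho_\theta$, then $V=\langle w,w\rangle=V_*$.
\end{itemize}
\end{proposition}

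\begin{remark}
By the Riesz representation theorem, such a $w$ exists in $L^2$ exactly when $0<V_*<\infty$. Part i) adds only $w\in\Lambda$, in the spirit of the linear sieve analysis of \cite{Santos}. It does not require a Riesz representer in $\Theta$ as \cite{M} does, or strong identification as in \cite{BKM}. The price is that $\bar K_n$ depends on $\PP$ and $F$. Explicit sufficient conditions are given in \eqref{eq:explicit}.
\end{remark}

The next result allows nonlinear residuals and functionals. It covers the first-order conditions of smooth, strictly convex regression losses, and contains \eqref{eq:headline}.

\begin{proposition}\label{prop:reg}
Let $H\theta=\theta(z)$ and $L'\ge L$. Let $\E[r'(Y,s)|z]$ be bounded below by a positive constant, uniformly for $s$ in each bounded set. Suppose that on each $\Theta(R)$
\[F(\theta)-F(\theta_*)=\langle T(\theta-\theta_*),w\rangle+O(\|\theta-\theta_*\|_2^2),\]
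where $w\in\Lambda\cap T\Theta$ and $\|w\|_2>0$. If $K\to\infty$ and $K=o(n^{1/L})$, then for both choices of $q_\theta$,
\[\|\est-\theta_*\|_2+\|\est-\theta_*\|_{2,n}=\op(n^{-1/4}),\]
and the conclusions of Theorem \ref{thm:normal} hold with $V=V_*$.
\end{proposition}

\subsection{Minimum $f$-Divergence}

The central limit theorems for GANs in \cite{Biau,SCZ,KMP} concern generators with finitely many parameters. Here the generator is a deep network of unbounded size.

\begin{proposition}\label{prop:gan}
Let $\PP=\PP_\theta$ for some $\theta\in\Theta$. Let $\PP$ have a Lebesgue density which is positive on a convex set and zero elsewhere. Let $\tau\in\Lambda$ have $\mathbb V(\tau(Y))>0$, and put $F(\theta)=\E\tau(\theta(U))$. There is a sequence $\bar K_n\to\infty$ such that, whenever $K\to\infty$ and $K\le\bar K_n$, the conclusions of Theorem \ref{thm:normal} hold with $w=\tau-\E\tau(Y)$ and $V=\langle w,w\rangle$. In particular,
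\[\E\tau(\est(U))=\E_n\tau(Y)+\op(n^{-1/2}).\]
\end{proposition}

Thus the mean of $\tau$ under the fitted generator is, to first order, as accurate as its mean in the real sample.

\subsection{Comparison with Least Squares}

Let $x$ be uniform on $[0,1]^D$ and $y=\theta_*(x)+\varepsilon$, where $0\ne\theta_*\in\Theta$. Let $\varepsilon$ be bounded and independent of $x$, with mean zero and variance $s^2>0$. Proposition \ref{prop:reg} applies to $F(\theta)=\E[\theta(x)\theta_*(x)]$. Its two conclusions cannot both hold once the adversary is removed.

\begin{proposition}\label{prop:ls}
Let $D\ge3$ and $D(L-2)>16$. Let $\mu_n>0$ be arbitrary, possibly depending on the data. Let $\widetilde\theta_n$ minimize $\E_n(y-\theta(x))^2+\mu_nJ_n(\theta)$ over $\Theta_n$. There is $\kappa=\kappa(D,L)>0$ such that wpa1
\[
\|\widetilde\theta_n-\theta_*\|_{2,n}\ge n^{-1/4+\kappa}\qquad\text{or}\qquad\sqrt n\big(F(\widetilde\theta_n)-F(\theta_*)\big)\le-n^\kappa.
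\]
\end{proposition}

\begin{remark}
The first alternative concerns the in-sample error. The proposition does not exclude that a noise-fitting network behaves well out of sample, and it does not address other penalties.
\end{remark}

\section{Conclusion}

An adversary limits how much a learner can gain by fitting noise. This allows a weight decay that is large enough to control a deep network and small enough to leave its functionals unbiased to first order. Convexity is needed only in the adversary's function space, which the researcher is free to choose.

The theory has three limitations. It assumes correct specification and bounded data. It concerns near-global solutions of \eqref{eq:intro}, and says nothing about finding them by gradient methods. Finally, in the most general ill-posed models and for GANs, it proves that a range of valid $K$ exists without giving a data-driven choice.

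\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{AC} C. Ai and X. Chen (2012). The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. \emph{J. Econometrics} 170.
\bibitem{BGG} G. Ballarin, L. Gonon and L. Grigoryeva (2026). Statistical inference with ill-conditioned random weight neural network sieves. arXiv:2611.26410.
\bibitem{Barron} A. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39.
\bibitem{BK} A. Bennett and N. Kallus (2023). The variational method of moments. \emph{JRSS B} 85.
\bibitem{BKM} A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.
\bibitem{Biau} G. Biau, B. Cadre, M. Sangnier and U. Tanielian (2020). Some theoretical properties of GANs. \emph{Ann. Statist.} 48.
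\bibitem{Breiman} L. Breiman (1993). Hinging hyperplanes for regression, classification, and function approximation. \emph{IEEE Trans. Inform. Theory} 39.
\bibitem{CF} M. Carrasco and J.-P. Florens (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16.
\bibitem{CLW} X. Chen, Y. Liao and W. Wang (2023). Inference on time series nonparametric conditional moment restrictions using general sieves. arXiv:2301.00092.
\bibitem{CP09} X. Chen and D. Pouzo (2009). Efficient estimation of semiparametric conditional moment models with possibly nonsmooth residuals. \emph{J. Econometrics} 152.
\bibitem{CP15} X. Chen and D. Pouzo (2015). Sieve Wald and QLR inferences on semi/nonparametric conditional moment models. \emph{Econometrica} 83.
\bibitem{CW} X. Chen and H. White (1999). Improved rates and asymptotic normality for nonparametric neural network estimators. \emph{IEEE Trans. Inform. Theory} 45.
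\bibitem{DLMS} N. Dikkala, G. Lewis, L. Mackey and V. Syrgkanis (2020). Minimax estimation of conditional moment models. arXiv:2006.07201.
\bibitem{EKN} H. Engl, K. Kunisch and A. Neubauer (1989). Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. \emph{Inverse Problems} 5.
\bibitem{FO} F. Farnia and A. Ozdaglar (2020). Do GANs always have Nash equilibria? \emph{ICML}.
\bibitem{FLM} M. Farrell, T. Liang and S. Misra (2021). Deep neural networks for estimation and inference. \emph{Econometrica} 89.
\bibitem{GM} C. Garc\'ia Meixide, M. Wang, A. Schuler and M. van der Laan (2026). Highly adaptive empirical risk minimization with principal components. arXiv:2603.18204.
\bibitem{Gu} Y. Gu (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\bibitem{KMP} T. Kaji, E. Manresa and G. Pouliot (2023). An adversarial approach to structural estimation. \emph{Econometrica} 91.
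\bibitem{M} J. Metzger (2022). Adversarial estimators. arXiv preprint.
\bibitem{MV} S. Murphy and A. van der Vaart (2000). On profile likelihood. \emph{JASA} 95.
\bibitem{NN} J. Nakhleh and R. Nowak (2026). Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.
\bibitem{NTS} B. Neyshabur, R. Tomioka and N. Srebro (2015). Norm-based capacity control in neural networks. \emph{COLT}.
\bibitem{NCT} S. Nowozin, B. Cseke and R. Tomioka (2016). f-GAN: training generative neural samplers using variational divergence minimization. arXiv:1606.00709.
\bibitem{OP} G. Ongie and R. Parhi (2026). Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954.
\bibitem{Santos} A. Santos (2011). Instrumental variable methods for recovering continuous linear functionals. \emph{J. Econometrics} 161.
\bibitem{ST} T. Severini and G. Tripathi (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{J. Econometrics} 170.
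\bibitem{Shen} X. Shen (1997). On methods of sieves and penalization. \emph{Ann. Statist.} 25.
\bibitem{SCZ} X. Shen, K. Chen and T. Zhang (2022). Asymptotic statistical analysis of $f$-divergence GAN. arXiv:2209.06853.
\bibitem{SJSL} X. Shen, C. Jiang, L. Sakhanenko and Q. Lu (2019). Asymptotic properties of neural network sieve estimators. arXiv:1906.00875.
\bibitem{VW} A. van der Vaart and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{YCY} S. Yan, Z. Chen and F. Yao (2025). Semiparametric M-estimation with overparameterized neural networks. arXiv:2504.19089.
\end{thebibliography}

\appendix
\section{Definitions}

\begin{definition}[Networks]\label{def:nn}
With $\sigma(t)=\max(t,0)$, a network of depth $L$ is
\[\phi_\omega(x)=A^{(L)}\sigma\big(A^{(L-1)}\cdots\sigma(A^{(1)}x+b^{(1)})\cdots+b^{(L-1)}\big).\]
The vector $\omega$ collects all entries of the $A^{(l)}$ and $b^{(l)}$. Let $p^{(1)}_j$ be the Euclidean norm of row $j$ of $(A^{(1)},b^{(1)})$. Let $p^{(l)}=|A^{(l)}|p^{(l-1)}+|b^{(l)}|$, with entrywise absolute values and $b^{(L)}=0$. For scalar output, $\pn(\omega)=p^{(L)}$.
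\end{definition}

\begin{definition}[Function Spaces]\label{def:spaces}
For $\alpha$ continuous on the compact set $\mathcal X$, let
\[J(\alpha)=\inf\big\{\liminf_k\|\omega_k\|^2:\ \phi_{\omega_k}\to\alpha\text{ uniformly on }\mathcal X\big\},\]
where the networks have depth $L$ and arbitrary widths. Let $\Lambda(1)$ consist of the locally uniform limits on $\mathbb R^{\dim z}$ of depth-$L'$ networks with $\pn(\omega)\le1$. Let $\Lambda$ be its span and $\|\lambda\|_\Lambda=\inf\{t>0:\lambda\in t\Lambda(1)\}$.
\end{definition}

\section{Supporting Lemmas}

\begin{lemma}[Donsker Classes]\label{lem:donsker}
Uniformly bounded Donsker classes are preserved by pointwise limits, by absolutely convex hulls, and by applying a locally Lipschitz function to finitely many of them. Over such a class, $\sup|\G g|=\Op(1)$, and $\sup\{|\G(g-g')|:\mathbb V(g-g')\le\delta_n\}=\op(1)$ for every $\delta_n\to0$.
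\end{lemma}
\begin{proof}
See Section 2.1.2 and Theorems 2.10.2, 2.10.3 and 2.10.6 of \cite{VW}.
\end{proof}

The next lemma collects elementary facts. For the two function spaces and their comparison, see \cite{NTS,OP,NN}.

\begin{lemma}[Network Penalties]\label{lem:basic}\
\begin{itemize}
\item[(a)] $J$ is subadditive, and $J(t\alpha)\le|t|^{2/L}J(\alpha)$ for $|t|\le1$.
\item[(b)] $\Lambda(1)$ is absolutely convex, compact under locally uniform convergence, and Donsker for every law with bounded support. Each of its elements is $1$-Lipschitz and at most $1$ in absolute value at the origin. Each is a difference of two convex functions with these two properties.
\item[(c)] If $L'\ge L$, each coordinate of $\alpha\in\Theta$ extends to an element of the space $\Lambda$ built on the same inputs, with norm $\prec J(\alpha)+J(\alpha)^{L/2}$. For any $L'$, $\Theta(R)$ is compact and Donsker, and $\|\alpha\|_\infty\prec J(\alpha)$ on $\Theta(1)$.
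\end{itemize}
\end{lemma}
\begin{proof}
(a) Placing two networks side by side adds their outputs and their squared weights. For $t\in(0,1]$, multiplying $A^{(l)}$ by $t^{1/L}$ and $b^{(l)}$ by $t^{l/L}$ multiplies the output by $t$. Changing the sign costs nothing.

(b) Let $\mathcal P_1=\{a'z+b:\|(a,b)\|\le1\}$, and let $\mathcal P_{l+1}$ be the absolutely convex hull of $\sigma\circ\mathcal P_l$. Every $\mathcal P_l$ contains the constant $1$. By induction and homogeneity of $\sigma$, the input to unit $j$ of layer $l$ lies in $p_j^{(l)}\mathcal P_l$. Conversely, each element of $\mathcal P_l$ is a network of path norm at most one. So $\Lambda(1)$ is the closure of $\mathcal P_{L'}$. The Donsker property, the two bounds and the convex decomposition hold for $\mathcal P_1$. They pass from $\mathcal P_l$ to $\mathcal P_{l+1}$ by Lemma \ref{lem:donsker} and the identity $\sigma(g^+-g^-)=\max(g^+,g^-)-g^-$. Lemma \ref{lem:donsker} and the Arzel\`a--Ascoli theorem extend them to the closure and give compactness.

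(c) We have $\|p^{(1)}\|\le\|\omega\|$, $\|p^{(l)}\|\le\|\omega\|(\|p^{(l-1)}\|+1)$ and $\|p^{(L)}\|\le\|\omega\|\|p^{(L-1)}\|$. Hence $\pn(\omega)\le\sum_{l=2}^L\|\omega\|^l$. Also $\mathcal P_l\subset2\mathcal P_{l+1}$, because $t=\sigma(t)-\sigma(-t)$. Compactness in (b) lets us pass to limits. The last sentence follows by taking $L'=L$, since $J$ is lower semicontinuous by construction.
\end{proof}

\begin{lemma}[Finite Width]\label{lem:width}
Let $W\ge2$, $\eta>0$ and $e_W=\sqrt{\log W/W}$.
\begin{itemize}
\item[(a)] For $\alpha\in\Theta$ there is a network of width $W$ with $\|\omega\|^2\le J(\alpha)+\eta$ and $\|\phi_\omega-\alpha\|_\infty\prec(1+J(\alpha))^{L/2}e_W$.
\item[(b)] For $\lambda\in\Lambda(1)$ and a fixed bounded set $\mathcal Z$, there is a network of width $W^{L'-1}$ with $\pn(\omega)\le1$ and $\sup_{\mathcal Z}|\phi_\omega-\lambda|\prec e_W$.
\end{itemize}
\end{lemma}
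\begin{proof}
We use Maurey's sampling argument, as in \cite{Barron}. Take $W$ iid random maps from a fixed bounded Euclidean set into a Hilbert space, each bounded by $B$ and $B$-Lipschitz. At each point, their average deviates from its mean by at most $B/\sqrt W$ in expected norm. The bounded differences inequality and a union bound over a $1/W$-net give a realization with uniform deviation $\prec Be_W$.

(a) Start from a network sufficiently close to $\alpha$ with $\|\omega\|^2\le J(\alpha)+\min(\eta,1)$, and put $R=J(\alpha)+1$. In hidden layer $l$, let $a_j$ be the incoming weights of unit $j$, including its bias. Let $c_j$ be its outgoing weights and $S=\sum_j\|a_j\|\|c_j\|$. If $S=0$, set all these weights to zero. Otherwise draw $W$ units with probabilities $\|a_j\|\|c_j\|/S$, and rescale both of their vectors to length $\sqrt{S/W}$. The new squared weights sum to $2S\le\sum_j(\|a_j\|^2+\|c_j\|^2)$.

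The layer's contribution to the next one is now an unbiased average, with $B\prec R^{(l+1)/2}$. The later layers are $R^{(L-l-1)/2}$-Lipschitz. So some realization changes the output by $\prec R^{L/2}e_W$. Repeat this for each hidden layer.

(b) Approximate $\lambda$ by an element of $\mathcal P_{L'}$, and sample $W$ terms of its absolutely convex combination. Treat each sampled element of $\mathcal P_{L'-1}$ in the same way, and continue. Each level adds an error $\prec e_W$.
\end{proof}

\begin{lemma}[Functions of Finite Cost]\label{lem:classes}
Let $\mathcal X\subset[0,1]^D$.
\begin{itemize}
\item[(a)] If $\alpha(x)=\int\cos(\xi'x+b(\xi))\,d\mu(\xi)$ on $\mathcal X$ and $B=\int(1+\|\xi\|^2)\,d|\mu|<\infty$, then $J(\alpha)\prec B^{2/L}$.
\item[(b)] Let $p>d^*/2+2$. If $\mathcal X$ has upper Minkowski dimension $d^*$, every $p$-H\"older function on $[0,1]^D$ lies in $\Theta$. For arbitrary $\mathcal X$, so does every $p$-smooth hierarchical interaction model of order $d^*$ and level at most $L-2$, as defined in \cite{M}.
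\end{itemize}
\end{lemma}
\begin{proof}
(a) The depth-two case goes back to \cite{Barron,Breiman}. Take $|b(\xi)|\le\pi$. Then $t=\xi'x+b(\xi)$ lies in $[-t_0,t_0]$ for a multiple $t_0\prec1+\|\xi\|$ of $2\pi$. On this interval $\cos t=1-\int_{-t_0}^{t_0}\cos(b)\sigma(t-b)\,db$. So $\alpha/B$ is a uniform limit of depth-two networks with path norm $\prec1$. Balancing the incoming and outgoing norm of each unit gives $\|\omega\|^2\prec1$. Carry the output to depth $L$ by $t=\sigma(t)-\sigma(-t)$, without further biases. Then multiply all weights by $B^{1/L}$.

(b) Choose $d>d^*$ with $p>d/2+2$, and extend the function to a compactly supported $p$-H\"older function on $\mathbb R^D$. Its Littlewood--Paley pieces $f_j$ satisfy $\|\partial^af_j\|_\infty\prec2^{j(|a|-p)}$. Take cutoffs $\chi_j$ equal to one on $\mathcal X$, with $\|\partial^a\chi_j\|_\infty\prec2^{j|a|}$ and support of volume $\prec2^{-j(D-d)}$. Fix an integer $k>D/2+2$. The Cauchy--Schwarz inequality with weight $(1+\|2^{-j}\xi\|^2)^k$ and Plancherel's theorem give
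\[\int(1+\|\xi\|^2)\,|\widehat{\chi_jf_j}(\xi)|\,d\xi\prec2^{j(2+D/2)}\,2^{-jp-j(D-d)/2}=2^{j(2+d/2-p)}.\]
This is summable, so (a) applies.

In particular, each component of a hierarchical model is, on any cube, a uniform limit of depth-two networks with bounded $\|\omega\|$. These networks are uniformly Lipschitz, so their sums and compositions converge too. Each level of composition adds one hidden layer and keeps $\|\omega\|$ bounded.
\end{proof}

\section{Proofs}

\subsection{Theorem \ref{thm:rate}}

Fix $R=J_*+2$ and replace $\Theta_0$ by the compact set $\Theta_0\cap\Theta(R)$. We first study an ideal game, which has quadratic $\psi$, no sieves and the rescaled adversary $g=\sqrt n\lambda$. Define
\[Z_\theta[g]=\sqrt n\,\E_nm_\theta[g],\qquad N_\theta(g)^2=\|q_\theta g\|_{2,n}^2+\|g\|_\Lambda^2/K,\]
\[Q(\theta)=\sup_{g\in\Lambda}\Big\{Z_\theta[g]-\frac{N_\theta(g)^2}2\Big\}=\sup_{g\ne0}\frac{Z_\theta[g]^2}{2N_\theta(g)^2},\qquad\Cn(\theta)=Q(\theta)+KJ(\theta).\]
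By C0, C2 and Lemma \ref{lem:donsker}, uniformly over $\theta\in\Theta(R)$ and $g,g'\in\Lambda$,
\begin{equation}\label{eq:gram}
|(\E_n-\E)[q_\theta^2gg']|+|(\E_n-\E)[gg']|=\op(1/K)\|g\|_\Lambda\|g'\|_\Lambda.
\end{equation}
In a small fixed neighborhood of $\Theta_0$, C2 and C3 give $\|g\|_2\prec\|q_\theta g\|_2$. Hence wpa1, for all $\theta\in\Theta(R)$,
\begin{equation}\label{eq:norms}
\|g\|_{2,n}+N_\theta(g)\prec\|g\|_K,\qquad\text{and}\qquad\|g\|_K\prec N_\theta(g)\text{ in that neighborhood}.
\end{equation}
We also use $K^{-1/2}\|g\|_\Lambda\le\|g\|_K\prec\|g\|_\Lambda$. Call a random sequence $\theta_n\in\Theta$ \emph{good} if $\Cn(\theta_n)\le KJ_*+\op(K)$.

\begin{lemma}[Localization]\label{lem:loc}
The constant sequence $\theta_*$ is good. Every good sequence satisfies $J(\theta_n)=J_*+\op(1)$, $\dist(\theta_n,\Theta_0)=\op(1)$, $Q(\theta_n)=\op(K)$ and $d_K(\theta_n)=\op(\sqrt{K/n})$. Moreover, uniformly in $g$,
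\begin{equation}\label{eq:equi}
Z_{\theta_n}[g]=\sqrt nM_{\theta_n}[g]+\G m_*[g]+\op(1)\|g\|_\Lambda.
\end{equation}
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:noise}
\sup_{g\ne0}\frac{|\G m_*[g]|}{\sqrt K\|g\|_K}=\sup_{\|g\|_\Lambda=1}\frac{|\G m_*[g]|}{(1+K\|g\|_2^2)^{1/2}}=\op(1).
\end{equation}
Where $\|g\|_2\le K^{-1/4}$, the last numerator is uniformly $\op(1)$ by C3 and Lemma \ref{lem:donsker}. Elsewhere it is $\Op(1)$, and the denominator exceeds $K^{1/4}$. Since $Z_{\theta_*}=\G m_*$, \eqref{eq:norms} gives $Q(\theta_*)=\op(K)$. So $\theta_*$ is good.

Now let $\theta_n$ be good. As $Q$ and $J$ are nonnegative, $J(\theta_n)\le J_*+\op(1)$ and $Q(\theta_n)=\Op(K)$. Put $\|M_\theta\|=\sup_{\Lambda(1)}|M_\theta[g]|$. The bound $|Z_\theta[g]|\le\sqrt{2Q(\theta)}N_\theta(g)$ and C2 give $\|M_{\theta_n}\|=\Op(\sqrt{K/n})=\op(1)$.

The function $\|M_\theta\|$ is continuous on the compact set $\Theta(R)$ and vanishes only on $\Theta_0$. Hence $\dist(\theta_n,\Theta_0)=\op(1)$. For each $\epsilon>0$ it is also bounded away from zero on the compact, possibly empty set $\Theta(J_*-\epsilon)$. Hence $J(\theta_n)\ge J_*-\op(1)$, and therefore
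\[Q(\theta_n)\le K\big(J_*-J(\theta_n)\big)+\op(K)=\op(K).\]
Consistency, C2 and Lemma \ref{lem:donsker} give \eqref{eq:equi}. By \eqref{eq:norms} and \eqref{eq:noise}, every term of \eqref{eq:equi} other than $\sqrt nM_{\theta_n}[g]$ is $\op(\sqrt K)\|g\|_K$. This bounds $d_K(\theta_n)$.
\end{proof}

\begin{lemma}[Reduction to the Ideal Game]\label{lem:red}\
\begin{itemize}
\item[(a)] If $\theta_n$ is good, then $n\Ln(\pi_n\theta_n)\le\Cn(\theta_n)+\op(1)$ and $Z_{\pi_n\theta_n}[g]=Z_{\theta_n}[g]+\op(1)$ for each $g$.
\item[(b)] If $\theta_n\in\Theta_n$ and $n\Ln(\theta_n)\le n\inf\Ln+a+\op(1)$ for a constant $a\ge0$, then $\theta_n$ is good and
\[\Cn(\theta_n)\le n\Ln(\theta_n)+\op(1)\le\inf_\Theta\Cn+a+\op(1).\]
\end{itemize}
\end{lemma}
\begin{proof}
Write $n\Ln=\widetilde Q+KJ_n$, where
\[\widetilde Q(\theta)=\sup_{g\in\Lambda_n}\Big\{Z_\theta[g]-n\E_n\psi(q_\theta g/\sqrt n)-\frac{I_n(g)^2}{2K}\Big\}\ge0.\]
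We claim that, uniformly over $\theta,\theta'\in\Theta(R)$ with $\|\theta-\theta'\|_\infty\prec1/n$,
\begin{equation}\label{eq:trunc}
\min\{\widetilde Q(\theta'),RK\}=\min\{Q(\theta),RK\}+o(1).
\end{equation}
In either game, the payoff of $sg$ has the form $\Gamma(s)-s^2b$. Here $\Gamma$ is concave, $\Gamma(0)=0$ and $b$ is the penalty of $g$. If $b>RK$, put $s=\sqrt{RK/b}$. Then $sb\ge RK$ and
\[\Gamma(s)-s^2b\ge s(\Gamma(1)-b)+(1-s)sb\ge\min\{\Gamma(1)-b,RK\}.\]
So both truncated suprema may be restricted to penalties of at most $RK$, which implies $\|g\|_\Lambda\prec K$.

For such $g$, replacing $\psi(s)$ by $s^2/2$ changes the payoff by $O(K^3/\sqrt n)$, or not at all. Exchanging $\theta$ and $\theta'$ changes it by $O(K/\sqrt n+K^2/n)$. By C4, replacing $g$ by $\|g\|_\Lambda\pi_n(g/\|g\|_\Lambda)$ changes the unpenalized payoff by the same order and does not raise the penalty. Finally, $I_n\ge\|\cdot\|_\Lambda$. All these errors vanish by C0, which proves \eqref{eq:trunc}.

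For (a), $Q(\theta_n)=\op(K)$, so the truncation in \eqref{eq:trunc} is inactive wpa1. Both claims then follow from C2 and C4.

For (b), a $1/n$-minimizer of $\Cn$ is good because $\theta_*$ is. Applying (a) to it gives $n\inf\Ln\le\inf\Cn+\op(1)\le KJ_*+\op(K)$. This proves the second inequality. It also shows that wpa1 $\theta_n\in\Theta(R)$ and $\widetilde Q(\theta_n)\le(R-1)K$. The first inequality now follows from \eqref{eq:trunc} and $J\le J_n$, and the two together show that $\theta_n$ is good.
\end{proof}

Lemma \ref{lem:red}(b) shows that $\est$ is good, so Theorem \ref{thm:rate} follows from Lemma \ref{lem:loc}. \qed

\subsection{Theorem \ref{thm:normal}}

Put $S(\theta)=Z_\theta[w]$ and $\nu=\langle w,w\rangle>0$. By Lemma \ref{lem:loc}, every good sequence lies in $\widehat\Theta_n$ wpa1 for some $\epsilon_n\downarrow0$. By N1 and \eqref{eq:equi}, it satisfies
\begin{equation}\label{eq:S}
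S(\theta_n)=\sqrt n\big(F(\theta_n)-F(\theta_*)\big)+\G m_*[w]+\op(1).
\end{equation}
The main step moves the learner by $u$ and every strategy of the adversary by $hw$.

\begin{lemma}[Translation]\label{lem:trans}
For each good $\theta_n$ and each $h\in\mathbb R$, there is $\theta_n'\in\Theta$ with
\[\Cn(\theta_n')\le\Cn(\theta_n)+hS(\theta_n)+\frac{h^2\nu}2+\op(1),\qquad S(\theta_n')=S(\theta_n)+h\nu+\op(1).\]
\end{lemma}
\begin{proof}
Write $\theta=\theta_n$ and $\theta'=\theta+u$, with $u$ from N3. The second claim is \eqref{eq:move} at $\lambda=w$.

For $g\in\Lambda$, put $\gamma=g+hw$ and $N=N_\theta(g)$. By \eqref{eq:norms}, wpa1 $\|g\|_K\prec N$ and $\|\gamma\|_K\prec1+N$. Also $\|g\|_\Lambda\le\sqrt KN$. All remainders below are uniform in $g$. From \eqref{eq:move},
\begin{equation}\label{eq:lin}
Z_{\theta'}[\gamma]=Z_\theta[g]+hS(\theta)+h\langle w,g\rangle+h^2\nu+\Op(K^{-1/2})(1+N).
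\end{equation}
By N2 and \eqref{eq:gram}, $\E_n[q_\theta^2gw]=\langle w,g\rangle+\Op(K^{-1/2})N$ and $\E_n[q_\theta^2w^2]=\nu+\op(1)$. The triangle inequality gives $\|\gamma\|_\Lambda^2\ge\|g\|_\Lambda^2-2|h|\|w\|_\Lambda\|g\|_\Lambda$. Therefore
\[N_\theta(\gamma)^2\ge N^2+2h\langle w,g\rangle+h^2\nu-\Op(K^{-1/2})N-\op(1).\]
By C1 and C2, wpa1 $|N_{\theta'}(\gamma)-N_\theta(\gamma)|\prec\|u\|_\infty\|\gamma\|_{2,n}=o(1/K)(1+N)$. It follows that
\begin{equation}\label{eq:quad}
N_{\theta'}(\gamma)^2\ge\big(1-o(1/K)\big)N^2+2h\langle w,g\rangle+h^2\nu-\Op(K^{-1/2})N-\op(1).
\end{equation}
Subtract half of \eqref{eq:quad} from \eqref{eq:lin}. The terms $h\langle w,g\rangle$ cancel. Using $Z_\theta[g]\le\sqrt{2Q(\theta)}N$, we find nonnegative $a_n=\Op(K^{-1/2})$ and $b_n=o(1/K)$ with
\[Z_{\theta'}[\gamma]-\frac{N_{\theta'}(\gamma)^2}2\le hS(\theta)+\frac{h^2\nu}2+\big(\sqrt{2Q(\theta)}+a_n\big)N-\frac{1-b_n}2N^2+\op(1).\]
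The maximum of the two terms involving $N$ is
\[\frac{(\sqrt{2Q(\theta)}+a_n)^2}{2(1-b_n)}=Q(\theta)+O\big(a_n\sqrt{Q(\theta)}+a_n^2+b_nQ(\theta)\big)=Q(\theta)+\op(1),\]
because $Q(\theta)=\op(K)$. As $\gamma$ ranges over all of $\Lambda$, this bounds $Q(\theta')$. Finally, $KJ(\theta')\le KJ(\theta)+o(1)$ by subadditivity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Let $c\ge0$, and let $\theta_n\in\Theta_n$ satisfy $n\Ln(\theta_n)\le n\inf\Ln+c^2/2+\op(1)$. Apply Lemma \ref{lem:red}(b), then Lemma \ref{lem:trans} with $h=\pm t$, and use $\Cn(\theta_n')\ge\inf\Cn$. For each fixed $t>0$ we obtain
\[|S(\theta_n)|\le\frac{c^2}{2t}+\frac{t\nu}2+\op(1).\]
Taking the infimum over $t$ gives
\begin{equation}\label{eq:bound}
|S(\theta_n)|\le c\sqrt\nu+\op(1).
\end{equation}
For $c=0$ this says $S(\est)=\op(1)$, and i) follows from \eqref{eq:S}.

For $c>0$, \eqref{eq:bound} holds for every selection from the level set that defines $\mathrm{CI}_n(c)$. By \eqref{eq:S}, the interval extends at most $(c\sqrt\nu+\op(1))/\sqrt n$ on either side of $F(\est)$.

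Conversely, fix $h$ with $h^2\nu<c^2$ and apply Lemma \ref{lem:trans} to $\est$. The resulting $\theta_n'$ is good. Lemma \ref{lem:red} gives
\[n\Ln(\pi_n\theta_n')\le n\Ln(\est)+h^2\nu/2+\op(1),\qquad S(\pi_n\theta_n')=h\nu+\op(1).\]
So $\pi_n\theta_n'$ is good and lies in the level set wpa1. By \eqref{eq:S}, $\sqrt n(F(\pi_n\theta_n')-F(\est))=h\nu+\op(1)$. Letting $h\to\pm c/\sqrt\nu$ identifies the endpoints, and the coverage follows from i).
\end{proof}

\subsection{Propositions \ref{prop:iv} and \ref{prop:reg}}

Under C1--C3, the compactness argument in Lemma \ref{lem:loc} shows that
\begin{equation}\label{eq:delta}
\delta_n=\sup\{\dist(\theta,\Theta_0):\theta\in\Theta(R),\ \|M_\theta\|\le n^{-1/4}\}\longrightarrow0.
\end{equation}
This sequence does not depend on $K$. Under C0, $\widehat\Theta_n$ is eventually within $\delta_n$ of $\Theta_0$, since $\|M_\theta\|\prec d_K(\theta)$.

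We verify the conditions of Theorem \ref{thm:nn}. A1 is immediate, and C2 follows from Lemmas \ref{lem:donsker} and \ref{lem:basic}. Networks are dense in the continuous functions on compact sets, so $M_\theta=0$ is equivalent to $\E[\rho_\theta|z]=0$. Thus C3 holds with $\Theta_0=\{\theta_*\}$.

Let $KJ(v_n)=o(n^{1/L})$ and $u=hv_n/\sqrt n$, so that $J(u)=o(1/K)$. With $r_s'=r'(Y,H\theta+sHu)$,
\[\sqrt n\,\E_n(m_{\theta+u}-m_\theta)[\lambda]=h\int_0^1\E[r_s'\,Hv_n\,\lambda]\,ds+\int_0^1\G[r_s'\,Hu\,\lambda]\,ds.\]
By Lemma \ref{lem:basic}(c), the functions $Hu/J(u)$ with $0<J(u)\le1$ lie in a bounded Donsker class. The second integral is therefore $\Op(J(u))\|\lambda\|_\Lambda=\op(K^{-1/2})\|\lambda\|_K$. The first term differs from $h\langle w,\lambda\rangle$ by at most a constant times
\begin{equation}\label{eq:rem}
\Big(\|Tv_n-w\|_2+\|v_n\|_\infty\big(\|H(\theta-\theta_*)\|_2+\|u\|_\infty\big)\Big)\|\lambda\|_2.
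\end{equation}
The second summand is absent if $r$ is affine.

\begin{proof}[Proof of Proposition \ref{prop:iv}]
N1 holds without remainder. By \eqref{eq:delta} and \eqref{eq:rem}, N2 and A2 hold provided that C0 holds and some $v_n\in\Theta$ satisfy
\begin{equation}\label{eq:explicit}
K\|Tv_n-w\|_2^2\prec1,\qquad KJ(v_n)=o(n^{1/L}),\qquad K\delta_n^2\prec1.
\end{equation}
The last condition is not needed if $q_\theta=1$.

For i), choose $v_n$ with $Tv_n\to w$ so slowly that $J(v_n)\le n^{1/(2L)}$. Then put $\bar K_n=\min\{\|Tv_n-w\|_2^{-2},\delta_n^{-2},n^{1/(4L)}\}$. For ii), take a fixed $v$ with $Tv=w$. For iii), $V=\E[\rho_{\theta_*}^2w^2]=\langle w,w\rangle$ and $V_*=\sup_v\langle Tv,w\rangle^2/\langle Tv,Tv\rangle$. The supremum equals $\langle w,w\rangle$ because $w$ lies in the closure of $T\Theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
Let $\theta\in\widehat\Theta_n$ and $\Delta=\theta-\theta_*$. By Lemma \ref{lem:basic}(c), $\Delta$ is itself a strategy for the adversary, with $\|\Delta\|_\Lambda\prec1$. The lower bound on $\E[r'|z]$ gives
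\[\|\Delta\|_2^2\prec M_\theta[\Delta]\prec\epsilon_n\sqrt{K/n}\,\big(\|\Delta\|_2+K^{-1/2}\big).\]
Hence $\|\Delta\|_2^2\prec\epsilon_n^2K/n+\epsilon_nn^{-1/2}=o(n^{-1/2})$ uniformly on $\widehat\Theta_n$. This gives N2. It gives N1 because $M_\theta[w]=\langle T\Delta,w\rangle+O(\|\Delta\|_2^2)$. It gives A2 by \eqref{eq:rem}, with a fixed $v$ such that $Tv=w$.

The rate for $\est$ follows from Theorem \ref{thm:rate}. It carries over to $\|\cdot\|_{2,n}$ because $\G(\est-\theta_*)^2=\op(1)$ by Lemma \ref{lem:donsker}. Finally, $\dot F[v]=\E[r'(Y,\theta_*(z))vw]$ for both choices of $q_\theta$. Since $\Theta$ is dense in $L^2$, $V_*=\E[\Sigma w^2]=V$.
\end{proof}

\subsection{Proposition \ref{prop:gan}}

\begin{proof}
A1 and C2 follow from Lemma \ref{lem:basic}. We have $M_\theta=0$ exactly when $\PP_\theta=\PP$, which gives C3. N1 and N2 hold without remainder. It remains to verify A2, although the adversary is not differentiable and $\Theta_0$ is not a singleton.

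\emph{Step 1: a vector field representing $w$.} Let $Y'$ be an independent copy of $Y$, and let $\bar Y$ be uniform on the segment joining them. The law of $\bar Y$ has a density and is carried by the convex set on which the density of $\PP$ is positive. It is thus absolutely continuous with respect to $\PP$. Since $\E w=0$, every Lipschitz $g$ satisfies
\[\langle w,g\rangle=\E[w(Y)(g(Y)-g(Y'))]=\E[w(Y)(Y-Y')'\nabla g(\bar Y)]=\E[\zeta(Y)'\nabla g(Y)].\]
Here $\zeta\in L^1(\PP)$ is the density with respect to $\PP$ of the vector measure $B\mapsto\E[w(Y)(Y-Y')1\{\bar Y\in B\}]$.

\emph{Step 2: uniform differentiability.} Fix $\epsilon>0$ and $\theta_0\in\Theta_0$. Choose a network $v$ with $\E\|v(U)-\zeta(\theta_0(U))\|\le\epsilon/2$. We claim that
\begin{equation}\label{eq:diff}
\sup_{g\in\Lambda(1)}\big|t^{-1}(M_{\theta+tv}-M_\theta)[g]-\langle w,g\rangle\big|\le\epsilon
\end{equation}
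for all $\theta$ sufficiently close to $\theta_0$ and all sufficiently small $t\ne0$.

Suppose instead that $\theta_j\to\theta_0$, $t_j\to0$ and $g_j\in\Lambda(1)$ violate this bound. Write $g_j=g_j^+-g_j^-$ as in Lemma \ref{lem:basic}(b). Along a subsequence, $g_j^\pm\to g^\pm$ locally uniformly. Put $g=g^+-g^-$. The convex functions $g^\pm$ are almost surely differentiable at $\theta_0(U)$, since this variable has a density. By convexity, the quotient
\[t_j^{-1}\big[g_j^\pm(\theta_j(U)+t_jv(U))-g_j^\pm(\theta_j(U))\big]\]
eventually lies between the corresponding quotients with fixed steps $-s$ and $s$. Letting $j\to\infty$ and then $s\downarrow0$ shows that it converges almost surely to $v(U)'\nabla g^\pm(\theta_0(U))$. By dominated convergence,
\[t_j^{-1}(M_{\theta_j+t_jv}-M_{\theta_j})[g_j]\longrightarrow\E[v(U)'\nabla g(\theta_0(U))].\]
By Step 1, this limit is within $\epsilon/2$ of $\langle w,g\rangle=\lim_j\langle w,g_j\rangle$, a contradiction.

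\emph{Step 3: choice of $\bar K_n$.} Cover the compact set $\Theta_0$ by finitely many of these neighborhoods. This yields $\delta(\epsilon)>0$ and $B(\epsilon)<\infty$ with the following property. Each $\theta$ within $\delta(\epsilon)$ of $\Theta_0$ has a direction $v\in\Theta(B(\epsilon))$ satisfying \eqref{eq:diff} for $0<|t|\le\delta(\epsilon)$.

Let $\eta_n\downarrow0$ so slowly that eventually $B(\eta_n)\le n^{1/(2L)}$ and $\delta(\eta_n)\ge\max(\delta_n,n^{-1/4})$, with $\delta_n$ from \eqref{eq:delta}. Put $\bar K_n=\min(\eta_n^{-1},n^{1/(4L)})$, so that C0 holds. The difference $m_{\theta+u}-m_\theta$ does not depend on the data. Taking $t=h/\sqrt n$, the remainder in \eqref{eq:move} is eventually at most $|h|\eta_n\|\lambda\|_\Lambda\le|h|K^{-1/2}\|\lambda\|_K$. This proves A2.
\end{proof}

\subsection{Proposition \ref{prop:ls}}

\begin{proof}
Put $a=(1+4/D)/L$, which is less than $1/2$. Since $D(L-2)>16$, we can choose $\kappa\in(0,1/2-a)$ with
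\begin{equation}\label{eq:kappa}
2/D<(1/4-\kappa)(L-2)/2.
\end{equation}
Write $\Delta=\widetilde\theta_n-\theta_*$ and $\widetilde J=J_n(\widetilde\theta_n)$. We work on the event $\|\Delta\|_{2,n}<n^{-1/4+\kappa}$, and discard events of vanishing probability as we go.

\emph{Step 1: fitting noise is cheap.} Consider the orthonormal functions $e_k=\sqrt2\cos(2\pi k'x)$, $k\in\{1,\dots,\lfloor n^{1/D}\rfloor\}^D$. Their number $p$ satisfies $p\le n$ and $p/n\to1$. Put $c_k=\E_n[\varepsilon e_k]$ and $g=\sum_kc_ke_k$. The kernel $\mathcal K(x,x')=\sum_ke_k(x)e_k(x')$ is bounded by $2p$, and has second moment $p$ at independent arguments. Hence
\[\E_n[\varepsilon g]=\sum_kc_k^2=n^{-2}\sum_{i,j}\varepsilon_i\varepsilon_j\mathcal K(x_i,x_j)\]
has mean $s^2p/n$ and variance $O(1/n)$. The mean of $\|g\|_{2,n}^2$ is at most $s^2(4p^2+np)/n^2\le5s^2$. The sample loss of $\theta_*+g/\log n$ is therefore $\E_n\varepsilon^2-(2s^2+\op(1))/\log n$.

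Since $\sum_k|c_k|\prec\sqrt n$, Lemma \ref{lem:classes}(a) gives $J(\theta_*+g/\log n)\prec(n^{1/2+2/D})^{2/L}=n^a$. By Lemma \ref{lem:width}(a), some element of $\Theta_n$ with $J_n\prec n^a$ is within $O(n^{2/D-1}\sqrt{\log n})=o(1/\log n)$ of this function. In contrast, the sample loss of $\widetilde\theta_n$ is at least $\E_n\varepsilon^2-o(1/\log n)$. Optimality of $\widetilde\theta_n$ forces
\begin{equation}\label{eq:mu}
1/\mu_n\prec n^a\log n.
\end{equation}

\emph{Step 2: such weight decay causes bias.} The rescaling in Lemma \ref{lem:basic}(a) gives $J_n(t\widetilde\theta_n)\le t^{2/L}\widetilde J$ for $0<t\le1$. Comparing $\widetilde\theta_n$ with $t\widetilde\theta_n$ and letting $t\uparrow1$ yields
\begin{equation}\label{eq:scale}
\mu_n\widetilde J/L\le\E_n[(y-\widetilde\theta_n)\widetilde\theta_n]\le\E_n[\varepsilon\widetilde\theta_n]-\E_n[\Delta\theta_*].
\end{equation}
The right side is $\prec|\E_n\varepsilon\theta_*|+\|\Delta\|_{2,n}$, so $\widetilde J\prec n^{-1/4+\kappa}/\mu_n$. Also $1\prec\widetilde J$, by Lemma \ref{lem:basic}(c) and $\theta_*\ne0$. The same lemma, with $L'=L$, gives $\|\widetilde\theta_n\|_\Lambda\prec\widetilde J^{L/2}$. Applying Lemma \ref{lem:donsker} to \eqref{eq:scale}, we obtain
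\[F(\widetilde\theta_n)-F(\theta_*)=\E[\Delta\theta_*]\le-\mu_n\widetilde J/L+n^{-1/2}\widetilde J^{L/2}\log n.\]
By \eqref{eq:mu}, the ratio of the last term to $\mu_n\widetilde J$ is at most a constant times
\[n^{-1/2-(1/4-\kappa)(L-2)/2}\mu_n^{-L/2}\log n\prec n^{2/D-(1/4-\kappa)(L-2)/2}(\log n)^{1+L/2}.\]
This vanishes by \eqref{eq:kappa}. Hence $F(\widetilde\theta_n)-F(\theta_*)\le-\mu_n\widetilde J/(2L)$, which is eventually below $-n^{-1/2+\kappa}$ by \eqref{eq:mu} and $\kappa<1/2-a$.
\end{proof}

\end{document}
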